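# EXACT STRONG ORDER OF CONVERGENCE OF ROBUST NONPARAMETRIC REGRESSION ESTIMATES WITH GENERAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## Summary

The almost sure limit points of the normalized error of robust nonparametric regression estimates at a fixed point are determined for general probability weights depending on the design. No relation between the weights used at different sample sizes is required. The score function is bounded and monotone, and the largest weight is $o(\theta_n/\log n)$, where $\theta_n\to0$ is the norming sequence. Conditions on the bias, the conditional distribution and the scale estimate are also imposed. The answer is given by the upper limit $\Lambda$ of the normalized weighted averages of standard normal variables. If $\Lambda$ is finite, the limit points of the error, centered at the bias, fill $[-\sigma\Lambda,\sigma\Lambda]$, where $\sigma^2$ is the variance of the influence function. If $\Lambda$ is infinite and $\sigma>0$, the rate $\theta_n$ fails. In the condition on the largest weight, $o$ cannot be replaced by $O$.

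## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)\in R^d\times R$. Fix a regular version $F(y|X=u)$ of the conditional distribution function and a point $x$, and write $F=F(\cdot|X=x)$. Given Borel weights $W_{ni}=W_{ni}(x,X_1,\dots,X_n)\ge0$ with $\sum_{i=1}^nW_{ni}=1$, one estimates $F$ by
$$F_n(y)=\sum_{i=1}^nW_{ni}\,I(Y_i\le y).$$
Kernel, nearest neighbor and nearest neighbor with kernel weights are the usual examples.

For a bounded nondecreasing function $\Psi$ and $u>0$ put
$$\lambda(t,u)=\int\Psi\Big(\frac{y-t}{u}\Big)dF(y),\qquad \lambda_n(t,u)=\int\Psi\Big(\frac{y-t}{u}\Big)dF_n(y).$$
Following Boente and Fraiman (1989), the robust regression value $g=g(x)$ solves $\lambda(g,s)=0$, where $s>0$ is a scale measure of $F$. Its estimate $g_n$ solves $\lambda_n(g_n,s_n)=0$, where $s_n$ estimates $s$. To allow for jumps of $\Psi$, we only require that
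$$\lambda_n(t,s_n)\ge0\ \text{ for }t<g_n,\qquad\lambda_n(t,s_n)\le0\ \text{ for }t>g_n.\tag{1.1}$$

Boente and Fraiman (1990, Theorem 2.1) proved that
$$g_n-g=O\big((c_n\log n)^{1/2}\big)\quad\text{a.s.}\tag{1.2}$$
for general local weights bounded by $c_n$, when $F$ is symmetric and $\Psi$ is odd and smooth. This gives neither the constant nor the true order.

Exact results are known for weights of a special form. Härdle (1984) proved a law of the iterated logarithm for kernel regression, and Horváth and Yandell (1988) a functional law for conditional empirical processes. Deheuvels and Mason (1994) and Arcones (1997) treated local empirical processes and triangular arrays of empirical processes. Uniformity in the point and the bandwidth of kernel estimates was studied by Einmahl and Mason (2005) and, with exact constants, by Varron and Van Keilegom (2011). Kong, Linton and Xia (2010) gave strong expansions of local polynomial M-estimates, and Portier (2021) gave weak limits and upper bounds for the nearest neighbor empirical measure.

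For weighted sums of independent variables, Lai and Wei (1982) and Stadtmüller (1984) found sufficient conditions for a law of the iterated logarithm. Those conditions tie together the weights at different sample sizes. The hypotheses behind (1.2) contain no such link, and we shall see that under them the true order may lie anywhere in a range extending from the iterated logarithm to the logarithm.

Here the order and the constant are found without such a link. We show that, when the largest weight and the bias are small enough, the upper limit of the normalized error is that of the *linear* estimate with the same weights and bias and with normal errors. Under suitable conditions, discontinuous score functions and asymmetric distributions are covered as well.

Section 2 contains the results on $F_n$ and $g_n$. Section 3 states the facts on weighted sums on which they rest. Proofs are collected in Section 4.

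## 2. Exact strong convergence rates

Write
$$w_n=\max_iW_{ni},\qquad v_n=\Big(\sum_iW_{ni}^2\Big)^{1/2},$$
$$\bar F_n=\sum_iW_{ni}F(\cdot|X=X_i),\qquad\beta_n=\sum_iW_{ni}\|F(\cdot|X=X_i)-F\|_\infty .$$
Then $1/n\le v_n^2\le w_n$. Let $\theta_n>0$ be constants or, more generally, measurable functions of the design $(X_i)_{i\ge1}$, and put
$$\nu_n=(F_n-\bar F_n)/\theta_n,\qquad B_n=(\bar F_n-F)/\theta_n .$$
A sequence of functions $f_n$ is called *asymptotically equicontinuous* if $f_n(y_n)-f_n(y)\to0$ whenever $y_n\to y\in R$. The following assumptions are understood to hold almost surely.

**A1.** $\theta_n\to0$ and $w_n\log n=o(\theta_n)$.

**A2.** $F$ is continuous and $w_n\beta_n\log n=o(\theta_n^2)$.

**A3.** $\|B_n\|_\infty=O(1)$.

**A4.** $\Psi$ is bounded, nondecreasing and left continuous. The derivative $\partial\lambda/\partial t$ exists near $(g,s)$, is continuous at this point, and equals $-a<0$ there. Either $\Psi$ is absolutely continuous or $(B_n)$ is asymptotically equicontinuous.

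**A5.** One of the following holds.

a) $\lambda(g,u)=0$ for all $u$ near $s$, and $s_n\to s$.

b) $s$ and $s_n$ are the median absolute deviations from the median of $F$ and $F_n$. The function $F$ has a derivative $f_0>0$ at its median $m$, and derivatives $f_\pm$ at $m\pm s$ with $f_++f_->0$. The function $\lambda(g,\cdot)$ has a derivative $a_1$ at $s$, and $(B_n)$ is asymptotically equicontinuous.

**Remark 2.1.** If $F$ is continuous and A1 holds, then $\beta_n=O(\theta_n)$ implies A2 and A3. If $\beta_n=o(\theta_n)$, the equicontinuity conditions hold too. The first part of A5 a) holds when $\Psi$ is odd and $F$ is symmetric about $g$. It also holds, without symmetry, for the local median.

The influence function of the estimate is
$$\phi(y)=a^{-1}\big[\Psi((y-g)/s)+a_1\chi(y)\big].$$
The term $a_1\chi$ is omitted under A5 a). Under A5 b),
$$\chi(y)=\frac1{f_++f_-}\Big[\frac12-I(m-s<y\le m+s)+\frac{f_+-f_-}{f_0}\Big(I(y\le m)-\frac12\Big)\Big]$$
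is the familiar influence function of the median absolute deviation (see Huber (1981)). Thus $\phi$ is left continuous, has bounded variation, and satisfies $\int\phi\,dF=0$. Put
$$\sigma^2=\int\phi^2dF,\qquad b_n=\int\phi\,d\bar F_n .$$
The bias $b_n$ is $O(\|\bar F_n-F\|_\infty)$.

Let $G_1,G_2,\dots$ be independent standard normal variables, independent of the sample, and define
$$Z_n=\sum_{i=1}^nW_{ni}G_i,\qquad\Lambda=\limsup_{n\to\infty}\frac{|Z_n|}{\theta_n}\in[0,\infty].\tag{2.1}$$
Under A1, $w_n/\theta_n\to0$. By Kolmogorov's zero-one law, $\Lambda$ is therefore a.s. a function of the design alone.

Finally, let $\mathcal K$ be the set of absolutely continuous functions $h$ on $[0,1]$ with $h(0)=h(1)=0$ and $\int_0^1h'^2\le1$. It is compact in the supremum norm.

**Theorem 2.1.** *Under A1 and A2 the following statements hold almost surely.*

*a) If $\Lambda<\infty$, the sequence $(\nu_n)$ is relatively compact in the supremum norm, and its set of limit points is $\{\Lambda\,h\circ F:h\in\mathcal K\}$.*

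*b) Whether $\Lambda$ is finite or not, $\limsup_n\theta_n^{-1}\|F_n-\bar F_n\|_\infty=\Lambda/2$.*

Our main result is the following.

**Theorem 2.2.** *Under A1 to A5 the following statements hold almost surely.*

*a) If $\Lambda<\infty$, then*
$$g_n-g=\sum_{i=1}^nW_{ni}\phi(Y_i)+o(\theta_n),\tag{2.2}$$
*the set of limit points of $\theta_n^{-1}(g_n-g-b_n)$ is $[-\sigma\Lambda,\sigma\Lambda]$, and*
$$\limsup_{n\to\infty}\frac{|g_n-g|}{\theta_n}=\limsup_{n\to\infty}\frac{|b_n+\sigma Z_n|}{\theta_n}<\infty.\tag{2.3}$$

*b) If $\Lambda=\infty$ and $\sigma>0$, then $\theta_n^{-1}(g_n-g)$ is unbounded above and below.*

*In particular, when $\sigma>0$, we have $g_n-g=O(\theta_n)$ if and only if $\Lambda<\infty$.*

The right norming can be read off the weights. Let
$$M_n=E\Big(\max_{k\le n}\frac{|Z_k|}{v_k}\ \Big|\ X_1,\dots,X_n\Big).$$
This quantity does not involve the responses or their distribution. It satisfies $M_n\le(2\log2n)^{1/2}$.

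**Theorem 2.3.** *If A1 holds with $\theta_n=v_nM_n$, then $\Lambda=1$ a.s. If A2 to A5 also hold for this sequence, then almost surely the set of limit points of*
$$\frac{g_n-g-b_n}{v_nM_n}$$
*is $[-\sigma,\sigma]$.*

To compare these results with (1.2), consider the following conditions.

**C1.** $X$ has a density that is continuous and positive at $x$, $F$ is continuous, and $\|F(\cdot|X=u)-F\|_\infty\le c\|u-x\|$ for $u$ near $x$.

**C2.** There are constants $c_n$ with $c_n\log n\to0$, $nc_n\to\infty$ and $(nc_n)^{-2/d}=O(c_n\log n)$ such that, almost surely, $w_n\le c_n$ and the total weight outside the $[c/c_n]$ nearest neighbors of $x$ is $O((c_n\log n)^{1/2})$.

Both follow from hypotheses H2 to H4 and H6 to H8 of Boente and Fraiman (1990).

**Corollary 2.1.** *Under C1 and C2, assumptions A1 to A3 hold with $\theta_n=(c_n\log n)^{1/2}$, and $\Lambda\le\sqrt2$. Suppose also that $F$ is symmetric about $g$, that $\Psi$ is odd and bounded with a continuous, positive and bounded derivative, and that $s_n\to s$ a.s. Then the conclusions of Theorem 2.2 a) hold.*

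Thus, in the setting of (1.2) with a strongly consistent scale estimate, (2.3) gives the exact constant at no further cost. The next result shows that every value of $\Lambda$ in $(0,\sqrt2)$ occurs in that setting (take $N_r=2^r$). It also shows that intermediate orders occur.

**Proposition 2.1.** *Assume C1. Let $0<p<1$, let $N_r\le2^r$ be positive integers with $\log N_r/\log r\to\infty$, and put $r(n)=[\log_2n]$. There are weights satisfying C2, with $w_n=v_n^2=c_n$, such that for $\theta_n=(c_n\log N_{r(n)})^{1/2}$, $n$ large, assumptions A1 to A3 hold, $\beta_n=o(\theta_n)$, and $\Lambda=(2(1-p))^{1/2}$ a.s.*

**Remark 2.2.** Assume C1. Let the weights vanish outside the $k_n$ nearest neighbors of $x$ and satisfy $w_n=O(1/k_n)$, where $k_n$ is any sequence of integers with $\log^2n\le k_n=O(n^{2/(d+2)})$. Then $v_n\ge k_n^{-1/2}$, so $w_n\log n=O(v_n)$. Also $\beta_n=O(v_n)$ by (4.9) below, $M_n\to\infty$ by Lemma 3.2, and $v_nM_n\to0$. Hence, under A4 and A5,
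$$\limsup_{n\to\infty}\ \pm\frac{g_n-g}{v_nM_n}=\sigma\quad\text{a.s.}$$
This covers nearest neighbor with kernel weights for every Borel kernel lying between two positive multiples of the indicator of the unit ball. On the other hand, A1 excludes very small neighborhoods, such as $k_n=O(\log n)$, which some of the classical laws for regular weights allow.

For general weights, the $o$ in A1 cannot be relaxed to $O$, however small the constant.

**Proposition 2.2.** *For every $\kappa>0$ there are a distribution, weights and constants $\theta_n\to0$ with $w_n\log n/\theta_n\to\kappa$ for which the local median satisfies A2 to A5, $b_n=0$, and*
$$\limsup_{n\to\infty}\theta_n^{-1}(g_n-g)<\sigma\Lambda<\infty\quad\text{a.s.}$$

## 3. Limit points of weighted sums

In this section $t_n=(t_{ni})_{i\ge1}$ are nonrandom real sequences with finitely many nonzero terms, and $\langle t_n,z\rangle=\sum_it_{ni}z_i$. The variables $\xi_i$ are independent, with $E\xi_i=0$, $E\xi_i^2=1$ and $|\xi_i|\le K$. The letter $C$ denotes universal constants.

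We need to compare expected maxima for $\xi$ and for $G$. Chaining does this up to a constant factor; see Talagrand (2014) and Lemma C.2 of Chernozhukov, Chetverikov, Kato and Koike (2026). Additive bounds follow from smoothing the maximum, as in Talagrand (2002), Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013) and Sharma (2023). The form we need is obtained by combining the two methods. The smooth maxima are nested along a chaining tree, as in the nested logit model of McFadden (1978).

**Lemma 3.1.** *Let $\|t_n\|_\infty\log_2(n+1)\le\delta$ for $n\le N$, and let $\Gamma=E\max_{n\le N}\langle t_n,G\rangle$. For all real $\mu_1,\dots,\mu_N$ and $0<\epsilon\le1$,*
$$\Big|E\max_{n\le N}(\mu_n+\langle t_n,\xi\rangle)-E\max_{n\le N}(\mu_n+\langle t_n,G\rangle)\Big|\le C(\epsilon\Gamma+K\delta\epsilon^{-2}).$$

In the next two propositions we assume that
$$\|t_n\|_\infty\log n\to0,\qquad\Lambda:=\limsup_n|\langle t_n,G\rangle|<\infty\ \text{ a.s.}\tag{3.1}$$
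By the zero-one law and symmetry, $\Lambda$ is constant and equals $\limsup_n\langle t_n,G\rangle$ a.s.

**Proposition 3.1.** *Under (3.1), $E\sup_n|\langle t_n,\xi\rangle|<\infty$, and for every bounded real sequence $(\mu_n)$,*
$$\limsup_n(\mu_n+\langle t_n,\xi\rangle)=\limsup_n(\mu_n+\langle t_n,G\rangle)\quad\text{a.s.}$$

**Proposition 3.2.** *Assume (3.1). Let $U_i$ be independent and uniform on $(0,1)$, and put*
$$\alpha_n(u)=\sum_it_{ni}\big(I(U_i\le u)-u\big),\qquad0\le u\le1.$$
*Almost surely, $(\alpha_n)$ is relatively compact in the supremum norm and its set of limit points is $\Lambda\mathcal K$.*

The last lemma is a simple consequence of Gaussian concentration.

**Lemma 3.2.** *Let $\|t_n\|_2\le1$, $\|t_n\|_\infty\to0$ and $\rho_n=E\max_{k\le n}|\langle t_k,G\rangle|$. If $\|t_n\|_2=1$ infinitely often, then $\rho_n\to\infty$. Whenever $\rho_n\to\infty$, we have $\limsup_n|\langle t_n,G\rangle|/\rho_n=1$ a.s.*

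**Remark 3.1.** Proposition 3.1 cannot be derived from a strong approximation. For $2^r\le n<2^{r+1}$ and $k=r^3$, draw $t_{n1},\dots,t_{nk}$ independently from $N(0,1/(kr))$, and set the other coordinates to zero. Almost surely $\|t_n\|_\infty=O(k^{-1/2})$ and $\|t_n\|_2^2=O(1/r)$, so (3.1) holds.

For fixed $z\in R^k$ and large $r$, the probability that $\langle t_n,z\rangle<k^{-1/2}\|z\|_2$ throughout the block is at most $\exp(-2^re^{-0.6r})$. This remains summable after a union bound over the $2^k$ vectors $z=(e_i-G_i)_{i\le k}$, $e_i=\pm1$. For all these vectors,
$$k^{-1}\|z\|_2^2\ge k^{-1}\sum_{i\le k}(|G_i|-1)^2\longrightarrow E(|G_1|-1)^2>0.$$
By Fubini's theorem, some nonrandom array satisfies (3.1) and has $\limsup_n\langle t_n,\xi-G\rangle>0$ a.s. under *every* coupling of $G$ with random signs $\xi$.

## 4. Proofs

We use three standard facts on centered Gaussian families (Adler and Taylor (2007), Chapter 2).

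- An a.s. bounded Gaussian sequence has an integrable supremum.
- If the variances are at most one, a finite maximum differs from its mean by more than $z$ with probability at most $2e^{-z^2/2}$.
- The expected maximum does not decrease when the variances of all increments increase (the Sudakov–Fernique inequality).

We also use the majorizing measure theorem (Talagrand (2014), Theorem 2.4.1). It states that a finite subset $T$ of a Euclidean space has successively finer partitions $\mathcal P_j$, with $\mathcal P_0=\{T\}$ and $|\mathcal P_j|\le2^{2^j}$, such that
$$\sum_{j\ge0}2^{j/2}\operatorname{diam}P_j(t)\le L\,E\max_{t'\in T}\langle t',G\rangle\qquad(t\in T).\tag{4.1}$$
Here $P_j(t)$ is the cell containing $t$, and $L$ is universal.

**Proof of Lemma 3.1.** Only finitely many coordinates are involved. We may assume that $\delta>0$ and that $\xi$ and $G$ are independent. Note that $K\ge1$, and put $\eta=\epsilon^2/K$.

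*Step 1: a tree.* Apply (4.1) to $\{t_1,\dots,t_N\}$ and regard the $\mathcal P_j$ as partitions of $\{1,\dots,N\}$. Define the integer $\ell(n)\ge0$ by
$$2^{\ell(n)}\le\log_2(n+1)<2^{\ell(n)+1},$$
so that $\|t_n\|_\infty\le\delta2^{-\ell(n)}$. Let $\mathcal Q_j$ be the partition formed by the singletons $\{n\}$ with $\ell(n)<j$, the sets $\{n:\ell(n)=l\}$ with $j\le l<2j$, and the set $\{n:\ell(n)\ge2j\}$. These partitions are successively finer, $\mathcal Q_0$ is trivial, and $|\mathcal Q_j|\le2^{2^j}+j+1\le2^{2^{j+1}}$.

Let $\mathcal A_j$ be the common refinement of $\mathcal P_j$ and $\mathcal Q_j$. Then $|\mathcal A_j|\le2^{3\cdot2^j}$, and $\mathcal A_J$ consists of singletons for $J=\ell(N)+1$. Cells of different levels are treated as different nodes of a tree. The children of $A\in\mathcal A_j$ are the cells of $\mathcal A_{j+1}$ contained in $A$.

Let $\Delta_A$ and $d_A$ be the diameters of $\{t_n:n\in A\}$ in the Euclidean and supremum norms. Consider a branch $A_0\supset\dots\supset A_J=\{n\}$. We have $d_{A_j}=0$ for $j>\ell(n)$, and $d_{A_j}\le2\delta\,2^{-\min(\ell(n),2j)}$ otherwise. Hence
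$$\sum_j(2^jd_{A_j})^{1/2}\le(2\delta)^{1/2}\sum_{j\le\ell(n)}\big(2^{(j-\ell(n))/2}+2^{-j/2}\big)\le10\,\delta^{1/2}.$$
For $A\in\mathcal A_j$, $j<J$, define
$$\tau_A=\epsilon2^{-j/2}\Delta_A+10\,\eta^{-1}(2^{-j}\delta\,d_A)^{1/2}+4^{-j}\delta>0.$$
The preceding bound and (4.1) give, along every branch,
$$\sum_{j<J}2^j\tau_{A_j}\le L\epsilon\Gamma+\frac{102\,\delta}\eta,\qquad\sum_{j<J}\frac{\Delta_{A_j}^2}{\tau_{A_j}}\le\frac{L\Gamma}\epsilon,\qquad\sum_{j<J}\frac{d_{A_j}}{\tau_{A_j}}\le\eta.\tag{4.2}$$

*Step 2: a smooth maximum.* At level $J$ put $\Phi_{\{n\}}(z)=\mu_n+\langle t_n,z\rangle$. At the other nodes put
$$\Phi_A=\tau_A\log\sum_B\exp(\Phi_B/\tau_A),$$
where $B$ runs over the children of $A$. Let $\Phi$ be the function at the root. For $A\in\mathcal A_j$ we have $0\le\Phi_A-\max_B\Phi_B\le\tau_A\log|\mathcal A_{j+1}|$. By the first bound in (4.2),
$$0\le\Phi(z)-\max_n(\mu_n+\langle t_n,z\rangle)\le C(\epsilon\Gamma+\delta/\eta).\tag{4.3}$$

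The numbers $p_B=\exp((\Phi_B-\Phi_A)/\tau_A)$ add up to one, and $\nabla\Phi_A=\sum_Bp_B\nabla\Phi_B$. By induction, $\nabla\Phi_A$ lies in the convex hull of $\{t_n:n\in A\}$. The vector $e_B=\nabla\Phi_B-\nabla\Phi_A$ therefore satisfies $\|e_B\|_2\le\Delta_A$ and $\|e_B\|_\infty\le d_A$. Since $\partial_ip_B=p_Be_{Bi}/\tau_A$ and $\sum_Bp_Be_B=0$, differentiation gives
$$\partial_i^2\Phi_A=\sum_Bp_B\,\partial_i^2\Phi_B+\frac1{\tau_A}\sum_Bp_Be_{Bi}^2,$$
$$\partial_i^3\Phi_A=\sum_Bp_B\,\partial_i^3\Phi_B+\frac3{\tau_A}\sum_Bp_Be_{Bi}\,\partial_i^2\Phi_B+\frac1{\tau_A^2}\sum_Bp_Be_{Bi}^3.$$

The first identity shows that all $\partial_i^2\Phi_A$ are nonnegative, and that
$$\sum_i\partial_i^2\Phi_A\le\max_B\sum_i\partial_i^2\Phi_B+\Delta_A^2/\tau_A.$$
The last two terms of the second identity are together at most $3(d_A/\tau_A)\,\partial_i^2\Phi_A$ in absolute value. Thus, if $|\partial_i^3\Phi_B|\le3c\,\partial_i^2\Phi_B$ for all children $B$ and some $c\ge0$, then
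$$|\partial_i^3\Phi_A|\le3(c+d_A/\tau_A)\,\partial_i^2\Phi_A.$$
Induction from the leaves and (4.2) now yield
$$\sum_i\partial_i^2\Phi\le L\Gamma/\epsilon,\qquad|\partial_i^3\Phi|\le3\eta\,\partial_i^2\Phi.\tag{4.4}$$

*Step 3: interpolation.* Let $V=\sqrt u\,\xi+\sqrt{1-u}\,G$ for $0<u<1$. Gaussian integration by parts gives
$$\frac d{du}E\Phi(V)=\frac12\sum_iE\big[u^{-1/2}\xi_i\,\partial_i\Phi(V)-\partial_i^2\Phi(V)\big].$$
Fix $i$ and condition on all variables except $\xi_i$. Let $h(z)$ be the value of $\partial_i\Phi(V)$ when $\sqrt u\,\xi_i$ is replaced by $z$.

By (4.4), $|h''|\le3\eta h'$. Since $\eta K\le1$, Gronwall's inequality gives $h'(z)\le e^6h'(\tilde z)$ for $z,\tilde z\in[-K,K]$. Consequently
$$H:=\max_{|z|\le K}|h''(z)|\le3e^6\eta\,h'(\sqrt u\,\xi_i).$$
We have $E\xi_i=0$, $E\xi_i^2=1$ and $E|\xi_i|^3\le K$. By Taylor's formula, the conditional means of $u^{-1/2}\xi_ih(\sqrt u\,\xi_i)$ and of $h'(\sqrt u\,\xi_i)$ are both within $KH$ of $h'(0)$. Therefore
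$$\Big|\frac d{du}E\Phi(V)\Big|\le CK\eta\,E\sum_i\partial_i^2\Phi(V)\le C\epsilon\Gamma.$$
Integration in $u$ and (4.3) complete the proof. ∎

**Proof of Proposition 3.1.** By (3.1), $\Gamma^*=E\sup_n|\langle t_n,G\rangle|$ is finite and $\delta_k=\sup_{n\ge k}\|t_n\|_\infty\log_2(n+1)$ tends to zero. Apply Lemma 3.1 to $t_k,\dots,t_N$, renumbered from one, and let $N\to\infty$. By monotone convergence,
$$\Big|E\sup_{n\ge k}(\mu_n+\langle t_n,\xi\rangle)-E\sup_{n\ge k}(\mu_n+\langle t_n,G\rangle)\Big|\le C(\epsilon\Gamma^*+K\delta_k\epsilon^{-2}).$$
The case $k=1$, $\mu_n=0$, applied to $\xi$ and to $-\xi$, gives the asserted integrability.

Now let $k\to\infty$, using dominated convergence, and then let $\epsilon\to0$. The two upper limits have the same expectation. Since $t_{ni}\to0$ for each $i$, both are a.s. constant by the zero-one law. ∎

**Proof of Proposition 3.2.** For an integer $q\ge2$, let $\pi_q$ denote linear interpolation at the points $j/q$. We first show that
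$$\limsup_n\|\alpha_n-\pi_q\alpha_n\|_\infty\le2\Lambda(q-1)^{-1/2}\quad\text{a.s.}\tag{4.5}$$

The processes $(I(U_i\le u)-u)/(1-u)$, $0\le u<1$, are martingales in the filtration they jointly generate. Hence
$$S_k(u)=\sup_{n\ge k}|\alpha_n(u)|/(1-u)$$
is a submartingale, integrable by Proposition 3.1. The same proposition shows that $S_k(1/q)$ decreases to $c=\Lambda(q-1)^{-1/2}$ as $k\to\infty$, a.s. and in mean. By Doob's inequality, with $u$ rational,
$$P\Big(\sup_{u\le1/q}S_k(u)>c+\epsilon\Big)\le\epsilon^{-1}E(S_k(1/q)-c)^+\to0.$$
By right continuity, $\limsup_n\sup_{u\le1/q}|\alpha_n(u)|\le c$ a.s. Replacing $U_i$ by $U_i-j/q$ modulo one gives the same bound for $\alpha_n(j/q+u)-\alpha_n(j/q)$. This proves (4.5).

The rest follows the argument of Finkelstein (1971). Let $\mathcal H_q$ be the space of polygonal functions with nodes $j/q$ that vanish at $0$ and $1$, with inner product $(h,k)=\int h'k'$. Its unit ball is $\pi_q\mathcal K$, a subset of $\mathcal K$. For $h\in\mathcal H_q$ we have $(\pi_q\alpha_n,h)=\sum_it_{ni}h'(U_i)$, so Proposition 3.1 gives
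$$\limsup_n(\pi_q\alpha_n,h)=\Lambda(h,h)^{1/2}\quad\text{a.s.}$$
Apply this to a countable, dense and symmetric set of functions $h$. It follows that a.s. $(\pi_q\alpha_n)$ is bounded and the identity holds for all $h\in\mathcal H_q$.

The limit points of $(\pi_q\alpha_n)$ therefore lie in the ball of radius $\Lambda$. For each unit vector $h$, some limit point $k$ satisfies $(k,h)=\Lambda$, which forces $k=\Lambda h$. Thus the whole sphere of radius $\Lambda$ consists of limit points.

Now $\pi_q=\pi_q\pi_{2q}$, and $\pi_q$ projects $\mathcal H_{2q}$ orthogonally onto its proper subspace $\mathcal H_q$. It maps the sphere of $\mathcal H_{2q}$ onto the ball of $\mathcal H_q$. So the set of limit points of $(\pi_q\alpha_n)$ is $\Lambda\pi_q\mathcal K$. Since $\mathcal K$ is compact and $\|h-\pi_qh\|_\infty\le2q^{-1/2}$ on $\mathcal K$, the result follows from (4.5) by letting $q\to\infty$. ∎

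**Proof of Lemma 3.2.** If $\|t_n\|_2=1$ infinitely often, then $P(\limsup_n\langle t_n,G\rangle\ge z)\ge P(G_1\ge z)>0$ for every $z$. By the zero-one law the upper limit is a.s. infinite, so $\rho_n\to\infty$.

Assume now that $\rho_n\to\infty$. Put $S_n=\max_{k\le n}|\langle t_k,G\rangle|$ and $n_j=\min\{n:\rho_n\ge j\}$. Since $\rho_1\le1$ and $\rho_{n+1}\le\rho_n+1$, we have $j\le\rho_{n_j}\le j+1$. Gaussian concentration and the Borel–Cantelli lemma give $S_{n_j}/j\to1$ a.s. By monotonicity, $S_n/\rho_n\to1$ a.s. As $S_n\to\infty$, we have $|\langle t_n,G\rangle|=S_n$ infinitely often, and the assertion follows. ∎

In the next three proofs we condition on the design, so that $W_{ni}$, $\theta_n$ and $\Lambda$ are nonrandom. Without changing the law of the sample, we take $Y_i=F^{-1}(U_i|X=X_i)$, where the $U_i$ are independent uniform variables, independent of the design. We put $t_{ni}=W_{ni}/\theta_n$ for $i\le n$, and $t_{ni}=0$ for $i>n$.

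**Proof of Theorem 2.1.** We claim that
$$\|\nu_n-\alpha_n\circ F\|_\infty\to0\quad\text{a.s.}\tag{4.6}$$
Let $F_n^0(y)=\sum_iW_{ni}I(U_i\le F(y))$ and $R_n=F_n-\bar F_n-F_n^0+F$. Then (4.6) says that $\|R_n\|_\infty=o(\theta_n)$.

Choose $-\infty=y_0<\dots<y_k=\infty$, with $k\le2n$, so that $\bar F_n+F$ gives mass at most $1/n$ to each open interval $(y_j,y_{j+1})$. Each $R_n(y_j)$ is a sum of independent centered terms bounded by $w_n$, with total variance at most $w_n\beta_n$. The masses that $F_n$ and $F_n^0$ give to $(y_j,y_{j+1})$ are sums of independent terms in $[0,w_n]$. Their means are at most $1/n\le w_n=o(\theta_n)$, and their variances are at most $w_n/n$.

Fix $\epsilon>0$. By Bernstein's inequality, A1 and A2, there is $c_\epsilon>0$ such that, for large $n$, each of these at most $6n$ variables exceeds $\epsilon\theta_n$ in absolute value with probability at most
$$2\exp\Big(-\frac{c_\epsilon\theta_n^2}{w_n\beta_n+w_n\theta_n}\Big)\le n^{-3}.$$
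For $y_j\le y<y_{j+1}$, the difference $|R_n(y)-R_n(y_j)|$ is bounded by the mass of $(y_j,y_{j+1})$ under $F_n+\bar F_n+F_n^0+F$. The Borel–Cantelli lemma gives (4.6).

If $\Lambda<\infty$, then (3.1) holds, and a) follows from (4.6) and Proposition 3.2. Part b) follows in this case because $F$ is continuous and $\max_{h\in\mathcal K}\|h\|_\infty=1/2$.

Suppose that $\Lambda=\infty$. We construct a sequence $\theta_n'$ such that
$$\theta_n'\to0,\qquad\theta_n'/\theta_n\to\infty,\qquad\limsup_n|Z_n|/\theta_n'=1\ \text{ a.s.}\tag{4.7}$$
Let $\tilde\theta_n=\max(\theta_n,v_n)$ and $\rho_n=E\max_{k\le n}|Z_k|/\tilde\theta_k$. If $v_n\le\theta_n$ eventually, then $\rho_n\to\infty$ because $\Lambda=\infty$. Otherwise $\rho_n\to\infty$ by Lemma 3.2. In both cases that lemma gives $\limsup_n|Z_n|/(\tilde\theta_n\rho_n)=1$ a.s.

Moreover $Z_n/\theta_n^{1/2}\to0$ a.s., since $v_n^2\log n\le w_n\log n=o(\theta_n)$. Thus $\theta_n'=\min(\tilde\theta_n\rho_n,\theta_n^{1/2})$ satisfies (4.7).

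Assumptions A1 and A2 hold for $\theta_n'$. The case already proved gives $\limsup_n\|F_n-\bar F_n\|_\infty/\theta_n'=1/2$, and b) follows. ∎

**Proof of Theorem 2.2.** Assume first that $\Lambda<\infty$. Fix a sample sequence for which the assumptions, (4.6) and Theorem 2.1 a) hold. Put $D_n=(F_n-F)/\theta_n=\nu_n+B_n$. The sequence $(D_n)$ is uniformly bounded, and it is asymptotically equicontinuous whenever $(B_n)$ is.

We repeatedly use the identity $\int f\,d(H_1-H_2)=-\int(H_1-H_2)\,df$, valid for distribution functions $H_1,H_2$ and left continuous $f$ of bounded variation. In particular,
$$T_n:=\sum_iW_{ni}\phi(Y_i)=-\theta_n\int D_n\,d\phi=O(\theta_n).$$
Below, $(z_n)$ denotes an arbitrary bounded sequence.

*Step 1: the scale.* Under A5 a), $\lambda(g,s_n)=0$ for large $n$. Under A5 b),
$$F_n(m+\theta_nz_n)=\tfrac12+\theta_n\big(f_0z_n+D_n(m)+o(1)\big).$$
Taking $z_n=-D_n(m)/f_0\pm\epsilon$ shows that any median $m_n$ of $F_n$ satisfies
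$$m_n-m=-\theta_nD_n(m)/f_0+o(\theta_n).$$
The $F_n$-mass of the closed interval with center $m_n$ and radius $s+\theta_nz_n$ is then
$$\tfrac12+\theta_n\Big[(f_++f_-)z_n-\frac{f_+-f_-}{f_0}D_n(m)+D_n(m+s)-D_n(m-s)+o(1)\Big].$$
The same bracketing gives $s_n-s=\int\chi\,dF_n+o(\theta_n)=O(\theta_n)$. Hence $s_n\to s$ and
$$\lambda(g,s_n)=a_1\int\chi\,dF_n+o(\theta_n).$$

*Step 2: the location.* We have
$$\lambda_n(t,u)-\lambda(t,u)=-\theta_n\int D_n(t+uz)\,d\Psi(z).$$
If $y_n\to g$, then
$$\int\big[D_n(y_n+s_nz)-D_n(g+sz)\big]\,d\Psi(z)\to0.\tag{4.8}$$
When $(D_n)$ is asymptotically equicontinuous, this follows by dominated convergence. When $\Psi$ is absolutely continuous, the integral is bounded in absolute value by
$$\|D_n\|_\infty\int\Big|\frac1{s_n}\Psi'\Big(\frac{y-y_n}{s_n}\Big)-\frac1s\Psi'\Big(\frac{y-g}s\Big)\Big|\,dy.$$
This tends to zero, because translations and dilations act continuously on $L^1$.

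By (4.8), the mean value theorem and Step 1,
$$\begin{aligned}\lambda_n(g+\theta_nz_n,s_n)&=\lambda(g,s_n)-a\theta_nz_n+\lambda_n(g,s)+o(\theta_n)\\&=a(T_n-\theta_nz_n)+o(\theta_n).\end{aligned}$$
For $z_n=T_n/\theta_n+\epsilon$ this is eventually negative, and for $z_n=T_n/\theta_n-\epsilon$ it is eventually positive. By (1.1), $|g_n-g-T_n|\le\epsilon\theta_n$ for large $n$. This proves (2.2).

*Step 3: the limit points.* The quantity $(T_n-b_n)/\theta_n=-\int\nu_n\,d\phi$ is a continuous linear functional of $\nu_n$. For $h\in\mathcal K$, Fubini's theorem gives
$$-\int h(F(y))\,d\phi(y)=\int_0^1\phi(F^{-1}(u))\,h'(u)\,du.$$
The function $\phi\circ F^{-1}$ has mean zero and $L^2$ norm $\sigma$, so these values fill $[-\sigma,\sigma]$. Theorem 2.1 a) now identifies the set of limit points.

If $\sigma=0$, (2.3) is immediate. Otherwise let $\xi_i=\phi(F^{-1}(U_i))/\sigma$. By (2.2) and (4.6),
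$$\theta_n^{-1}(g_n-g)=\theta_n^{-1}b_n+\sigma\langle t_n,\xi\rangle+o(1).$$
The sequence $b_n/\theta_n$ is bounded by A3. Applying Proposition 3.1 to $\pm t_n$, with $\mu_n=\pm b_n/(\sigma\theta_n)$, gives (2.3).

Finally, let $\Lambda=\infty$ and take $\theta_n'$ as in (4.7). Since $\|\bar F_n-F\|_\infty=o(\theta_n')$, all of A1 to A5 hold for $\theta_n'$, and $b_n=o(\theta_n')$. Part a) gives $\limsup_n\pm(g_n-g)/\theta_n'=\sigma$, which proves b). ∎

**Proof of Theorem 2.3.** A1 and the bound $M_n\le(2\log2n)^{1/2}$ imply that $w_n/v_n\to0$. Lemma 3.2, applied to the unit vectors $(W_{ni}/v_n)_i$, gives $\Lambda=1$. The rest is Theorem 2.2 a). ∎

**Proof of Corollary 2.1.** Under C1, a ball of small radius $\rho$ about $x$ has probability at least $c'\rho^d$, for some $c'>0$. Let $H_n(k)$ be the distance from $x$ to its $k$th nearest neighbor among $X_1,\dots,X_n$. Chernoff's bound and the Borel–Cantelli lemma give
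$$H_n(k_n)=O\big((k_n/n)^{1/d}\big)\ \text{ a.s.}\quad\text{if }k_n/\log n\to\infty\text{ and }k_n/n\to0.\tag{4.9}$$
Taking $k_n=[c/c_n]$, we obtain $\beta_n=O(\theta_n)$ from C1 and C2. Also $w_n\log n\le\theta_n^2=o(\theta_n)$. Thus A1 to A3 hold. Since $v_n^2\le c_n$, the normal tail bound and the Borel–Cantelli lemma give $\Lambda\le\sqrt2$.

Under the additional hypotheses, $\Psi$ is absolutely continuous and
$$\frac{\partial\lambda}{\partial t}(t,u)=-\frac1u\int\Psi'\Big(\frac{y-t}u\Big)dF(y)$$
is continuous and negative. By symmetry, $\lambda(g,u)=0$ for all $u>0$. Hence A4 and A5 a) hold. ∎

**Proof of Proposition 2.1.** Fix $0<\gamma<2/(d+2)$, and let $k=\lceil2^{\gamma r}\rceil$ and $l=\lceil pk\rceil$. Draw $N_r$ subsets of $\{1,\dots,k\}$ of size $l$, independently and uniformly. By the inequality of Hoeffding (1963) for sampling without replacement, the size of the intersection of two of them differs from $l^2/k$ by more than $l^{2/3}$ with probability at most $2\exp(-2l^{1/3})$. There are at most $4^r$ pairs. For large $r$ we may therefore fix $N_r$ subsets whose pairwise intersections all have size $l(p+o(1))$, uniformly.

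Use $1,\dots,k$ to label the $k$ nearest neighbors of $x$ among the first $2^r$ observations. As $n$ runs through $[2^r,2^{r+1})$, let the weights run cyclically through the uniform distributions on the chosen subsets. Put $c_n=1/l$.

Among the $3k$ nearest neighbors in the first $2^{r+1}$ observations, the number with index at most $2^r$ is hypergeometric with mean $3k/2$. It is less than $k$ with probability at most $e^{-k/6}$. Hence a.s., for all large $n$, the weights are carried by the $3k$ nearest neighbors among $X_1,\dots,X_n$. When this fails, and for small $r$, use the uniform weights on the $l$ nearest neighbors instead. This changes only finitely many terms a.s.

Conditions C2 and A1 now hold. By (4.9), $\beta_n=O(n^{(\gamma-1)/d})=o(c_n^{1/2})=o(\theta_n)$, so A2 and A3 hold too.

Given the design, the $N_r$ distinct variables $Z_n/c_n^{1/2}$ of the $r$th block are standard normal, with correlations $p+o(1)$. Compare them from both sides with independent normal variables by the Sudakov–Fernique inequality. Their expected maximum is then seen to be equivalent to $(2(1-p)\log N_r)^{1/2}$. By concentration, a.s. the maximum is within $2(\log r)^{1/2}$ of its mean for all large $r$. Since $\log r=o(\log N_r)$, it follows that $\Lambda=(2(1-p))^{1/2}$. ∎

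**Proof of Proposition 2.2.** The example uses the short moving averages of Erdős and Rényi (1970). Let $Y$ be uniform on $(0,1)$ and independent of $X$. Take $\Psi(z)=2I(z>0)-1$ and $s_n=s=1$. Then $g=\sigma=1/2$, $\beta_n=b_n=0$, and A2 to A5 hold. For large $n$ put
$$\theta_n=n^{-1/4},\qquad l_n=\lceil\kappa^{-1}\log n\rceil,\qquad W_{ni}=\frac{1-\theta_n}n+\frac{\theta_n}{l_n}I(i>n-l_n),\quad i\le n.$$
Then $w_n\log n/\theta_n\to\kappa$.

Up to a term tending to zero a.s., $Z_n/\theta_n$ is the mean of the $G_i$ with $n-l_n<i\le n$. This mean exceeds $z>0$ with probability $n^{-z^2/(2\kappa)+o(1)}$. Apply the first Borel–Cantelli lemma to all $n$, and the second along $n_j=[j\log^2j]$, where the windows are eventually disjoint. This gives $\Lambda=(2\kappa)^{1/2}$.

Let $\bar\xi_n$ be the mean of the signs $\Psi(Y_i-1/2)$ over the same window. Chernoff's bound gives
$$P(\bar\xi_n\ge z)\le\exp\big(-l_n(z^2/2+z^4/12)\big),\qquad z>0.$$
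Hence $\limsup_n\bar\xi_n\le z_0$ a.s., where $z_0>0$ solves $z_0^2/2+z_0^4/12=\kappa$. Note that $z_0<\Lambda$.

The ordinary empirical distribution function of the $Y_i$ is a.s. within $o(\theta_n)$ of $F$, uniformly. Therefore, for $u>0$,
$$F_n(\tfrac12+u\theta_n)\ge\tfrac12+\theta_n\big(u-\bar\xi_n/2+o(1)\big).$$
It follows that $\limsup_n(g_n-g)/\theta_n\le z_0/2<\sigma\Lambda$ a.s. ∎
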